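# Randomization-based Z-estimation with many parameters: slightly dilated convex tests remain valid under a leverage condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of randomized experiments are often calibrated as if the units were sampled from a superpopulation, in the expectation that they will be conservative under randomization alone. We study when this holds for $p$ estimating equations in a completely randomized experiment with $N$ units and allocation proportions bounded away from zero. Consider any test that accepts when the estimating function lies in a nonrandom closed convex set and has superpopulation level $\alpha<1/2$. We prove that it has level $\alpha$ under randomization once the set is dilated by any fixed factor $1+\eta>1$, provided the largest leverage times $\log(2p)$ is small enough. With leverages of order $p/N$, this allows $p\log p=o(N)$. The main tool is a Normal approximation over convex sets up to dilation, which holds in dimensions where the ordinary central limit theorem fails. For Normal calibration, the logarithm is unnecessary in balanced experiments and necessary in unbalanced ones. We then construct confidence sets by test inversion, with no smoothness or consistency conditions. Examples show that the transfer can fail when $p$ is proportional to $N$, and for nonconvex tests even when $p$ is fixed.

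## 1. Introduction

Neyman (1923) showed that the usual two-sample variance formula is conservative when potential outcomes are fixed and only the treatment assignment is random. His observation has grown into a working principle: an analysis that is valid for independent sampling from a superpopulation should also be valid for the finite population in the experiment. See Ding et al. (2017), Abadie et al. (2020) and Gao and Ding (2026) for related comparisons.

Qu, Du and Li (2024) established a version of this principle for Z-estimation and applied it to working models for average and individual treatment effects. With a fixed number of parameters and smooth estimating equations, they proved asymptotic Normality, bounded the unidentifiable covariance matrix, and deduced that Wald sets are conservative. Cohen and Fogarty (2022) treated symmetric convex acceptance regions in fixed dimension through the inequality of Anderson (1955).

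This route has two limits. A smaller covariance matrix need not give a smaller rejection probability for a general test. In addition, Normal approximation over convex sets requires few parameters. With evenly spread leverages, the bound of Bentkus (2003) and its finite population counterpart in Wang and Li (2022) need $p=o(N^{2/7})$. For independent sums, Zhai (2018) and Fang and Koike (2024) reach $p=o(N^{2/5})$ up to logarithms. Wider ranges are known for particular shapes, such as balls and rectangles, and for scalar functionals of Z-estimators (Lin et al. 2024). For arbitrary convex sets, the approximation can fail completely when $p^2/N\to\infty$.

We first show that this failure disappears if the set may be dilated slightly. A dilation of order $(\delta\log 2p)^{1/2}+N^{-1/4}$ suffices in both directions, where $\delta$ is a maximal leverage. In balanced experiments, the direction needed for validity holds with no explicit dependence on $p$.

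We then prove the transfer principle for convex tests of level below $1/2$ when $\delta\log 2p$ is small. It covers one-sided tests and every admissible test of a point null in the Normal location model. We also give confidence sets with estimated covariance, and examples showing the role of each restriction.

The closest precedent known to us is Deng (2020), who showed that slightly inflating a bootstrap critical value weakens the conditions needed for maxima of independent sums. That result concerns rectangles, whereas ours places no restriction on the shape of the convex set. Our proof uses Slepian–Stein interpolation, as in Chernozhukov et al. (2013). The new step rests on the fact that the Hessian of a smoothed convex indicator is a bounded rank-one matrix minus a positive semidefinite matrix. The second part can have very large trace, but its contribution to the error can be cancelled by a small change in the Gaussian variance.

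## 2. Notation and Framework

### 2.1. Potential outcomes, covariates and estimating equations

Unit $i\in\{1,\dots,N\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i$. A completely randomized experiment (CRE) assigns a uniformly chosen set of $n_1$ units to treatment ($Z_i=1$) and the other $n_0$ to control ($Z_i=0$). Let $r_z=n_z/N$. Throughout, $\min(r_1,r_0)\ge r$ for a constant $r>0$.

We write $E_N$ for the average over units and $x^{\otimes2}=xx^\top$. Inequalities between matrices are in the positive semidefinite order. We let $G_\Sigma\sim\mathcal N(0,\Sigma)$ and $G=G_I$, and write $\Phi$ for the standard Normal distribution function. The dilation of a set $K$ by $\lambda$ is $\lambda K=\{\lambda x:x\in K\}$.

Given estimating functions $\psi_1,\psi_0$ with values in $\mathbb R^p$, put $\psi_{zi}(\theta)=\psi_z(Y_i(z),X_i;\theta)$. As in Qu, Du and Li (2024), define
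$$
\hat\Psi_N(\theta)=E_N\{\psi_{Z_ii}(\theta)\},\qquad 
\Psi_N(\theta)=r_1E_N\{\psi_{1i}(\theta)\}+r_0E_N\{\psi_{0i}(\theta)\}.
$$
The estimand $\theta_N$ is any root of $\Psi_N$. We do not assume that it is unique or that the $\psi_z$ are continuous. We study tests based on
$$
S=\sqrt N\,\hat\Psi_N(\theta_N).
$$

### 2.2. Randomization-based and superpopulation inference

Let $S^*$ be the same statistic when the $n_1$ treated and $n_0$ control units are drawn independently, with replacement, from the $N$ units. A test that is valid for every superpopulation satisfying the estimating equation is, in particular, valid for $S^*$.

Let $\varphi_{zi}=\psi_{zi}(\theta_N)-E_N\{\psi_{zi}(\theta_N)\}$, and define
$$
V=r_1r_0E_N\{(\varphi_{1i}-\varphi_{0i})^{\otimes2}\},\qquad 
\tilde V=r_1E_N(\varphi_{1i}^{\otimes2})+r_0E_N(\varphi_{0i}^{\otimes2}).
$$
Then $\operatorname{Cov}(S)=NV/(N-1)$ and $\operatorname{Cov}(S^*)=\tilde V$. Neyman's comparison is
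$$
\tilde V-V=E_N\{(r_1\varphi_{1i}+r_0\varphi_{0i})^{\otimes2}\}\ge0. \tag{1}
$$

## 3. Convex Tests under Randomization

### 3.1. Leverages

Our conditions involve only the maximal leverages
$$
\delta=\max_{z,i}\frac{\varphi_{zi}^\top\tilde V^{-1}\varphi_{zi}}{N},\qquad 
\delta_V=\max_i\frac{(\varphi_{1i}-\varphi_{0i})^\top V^{-1}(\varphi_{1i}-\varphi_{0i})}{N}.
$$
A statement that uses one of them assumes that the corresponding matrix is nonsingular. Taking traces gives $\delta\ge p/N$, and $\delta$ has this order when the leverages are comparable across units. For fixed $p$, with the eigenvalues of $\tilde V$ bounded away from zero and infinity, $\delta\to0$ is Condition 3(iii) of Qu, Du and Li (2024).

### 3.2. Normal approximation up to dilation

**Theorem 1.** Let $\alpha\in(0,1/2)$ and $\varepsilon>0$. There is a constant $C$, depending only on $(\alpha,\varepsilon,r)$, with the following property. If
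$$
\eta=C\{(\delta_V\log 2p)^{1/2}+N^{-1/4}\}\le1,
$$
then for every closed convex set $K\subset\mathbb R^p$:

(a) $\operatorname{pr}(G_V\in K)\ge1-\alpha$ implies $\operatorname{pr}\{S\in(1+\eta)K\}\ge1-\alpha-\varepsilon$;

(b) $\operatorname{pr}(S\in K)\ge1-\alpha$ implies $\operatorname{pr}\{G_V\in(1+\eta)K\}\ge1-\alpha-\varepsilon$.

If $n_1=n_0$, part (a) holds with $\delta_V\log2p$ replaced by $\delta_V$.

For example, the upper quantiles of $\|S\|$ and $\|G_V\|$ agree up to a factor $1+\eta$ and a shift $\varepsilon$ in level, uniformly over all norms on $\mathbb R^p$. Theorem A1 gives the corresponding result for sums of independent bounded vectors.

### 3.3. From superpopulation validity to randomization validity

The matrix $V$ involves both potential outcomes of each unit and may be singular. The main theorem is therefore stated in terms of $\delta$.

**Theorem 2.** Let $\alpha\in(0,1/2)$ and $\eta>0$. There is a constant $c_*>0$, depending only on $(\alpha,\eta,r)$, with the following property. Suppose that $\delta\log2p\le c_*$ and that $K\subset\mathbb R^p$ is closed and convex. If
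$$
\operatorname{pr}(S^*\in K)\ge1-\alpha\qquad\text{or}\qquad \operatorname{pr}(G_{\tilde V}\in K)\ge1-\alpha, \tag{2}
$$
then, under the CRE,
$$
\operatorname{pr}\{S\in(1+\eta)K\}\ge1-\alpha .
$$
If $n_1=n_0$ and the second inequality in (2) holds, then $\delta\le c_*$ suffices.

The conclusion holds in finite samples with no additive error. Along a sequence of populations with $\delta\log2p\to0$, we may let $\eta\to0$ sufficiently slowly.

Convexity is a natural restriction. For testing $\mu=0$ against $\mu\ne0$ from one observation of $\mathcal N(\mu,\tilde V)$, every admissible test agrees almost everywhere with a test whose acceptance region is closed and convex (Birnbaum 1955; Matthes and Truax 1967). Theorem 2 thus gives the following.

**Corollary 1.** Under the leverage condition of Theorem 2, let $K$ be the closed convex acceptance region of any admissible level-$\alpha$ test in this Normal model. The test that accepts when $S\in(1+\eta)K$ has level $\alpha$ under the CRE.

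### 3.4. Covariance estimation and confidence sets

Let $\hat\psi_z(\theta)$ be the average of $\psi_{zi}(\theta)$ in arm $z$, and define
$$
\hat V(\theta)=\frac1N\sum_{z=0}^1\sum_{i:Z_i=z}\{\psi_{zi}(\theta)-\hat\psi_z(\theta)\}^{\otimes2}.
$$
For each $\theta$, choose a statistic $T_\theta:\mathbb R^p\to\mathbb R$ of one of two types:

1. a nonrandom function with closed convex sublevel sets;
2. the studentized function $T_\theta(x)=\sup_{w\in\mathcal W_\theta}w^\top x/\{w^\top\hat V(\theta)w\}^{1/2}$, where $\mathcal W_\theta$ is a nonrandom, nonempty set of nonzero vectors.

The second type includes the Wald statistic and one-sided or two-sided maximal $t$-statistics. Let $\hat c(\theta)$ be the $1-\alpha$ quantile of $T_\theta(G_{\hat V(\theta)})$ given the data, and define
$$
\mathcal C=\Big\{\theta:\ T_\theta\Big(\frac{\sqrt N\,\hat\Psi_N(\theta)}{1+\eta}\Big)\le\hat c(\theta)\Big\}. \tag{3}
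$$
For the second type, we include $\theta$ in $\mathcal C$ whenever $\hat V(\theta)$ is singular.

**Theorem 3.** Let $\alpha\in(0,1/2)$ and $\eta>0$. There is $c_*>0$, depending only on $(\alpha,\eta,r)$, such that $\delta\log2p\le c_*$ implies $\operatorname{pr}(\theta_N\in\mathcal C)\ge1-\alpha$ under the CRE.

The set (3) inverts tests on the estimating function. We make no claim that a nonlinear Z-estimator is itself approximately Normal in these dimensions. Our constants are also too crude to select $\eta$ in a particular experiment. Finally, even a small dilation can cost power when the statistic is sharply concentrated.

### 3.5. The role of dimension, dilation and convexity

We first consider the following *block populations*. Let $N=2mp$. Half of the units form $p$ blocks of size $m$, and $x_i$ is the $j$th coordinate vector for units in block $j$. The remaining units have $x_i=0$. Set $\psi_{zi}(\theta)=(z-r_1)x_i-\theta$. Then $\theta_N=0$, $V=\tilde V$, and both leverages are of order $1/m$.

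**Theorem 4.** Consider block populations with $r_1$ fixed and $p\to\infty$.

(a) For every fixed $m$, there are $\eta>0$ and closed convex sets $K_N$ with $\operatorname{pr}(S^*\in K_N)\to1$ and $\operatorname{pr}\{S\in(1+\eta)K_N\}\to0$. The same statement holds with $G_V$ in place of $S^*$.

(b) If $r_1<1/2$, $p/N\to0$ and $p^2/N\to\infty$, there are closed convex sets $K_N$ with $\operatorname{pr}(G_V\in K_N)\to1$ and $\operatorname{pr}(S\in K_N)\to0$.

(c) If $r_1<1/2$, there are constants $b_0,C_0>0$ such that, whenever $C_0\log p\le m\le(\log p)^2$, some closed convex sets $K_N$ satisfy
$$
\operatorname{pr}(G_V\in K_N)\to1,\qquad \operatorname{pr}\big[S\in\{1+b_0(m^{-1}\log p)^{1/2}\}K_N\big]\to0 .
$$

By (a), Theorem 2 does not extend to any fixed ratio $p/N=1/(2m)$. By (b), Normal calibration without dilation can have size tending to one as soon as $p\gg\sqrt N$. By (c), the order $(\delta_V\log2p)^{1/2}$ in Theorem 1(a) is sharp for unbalanced experiments, and Theorem 2 needs the logarithm under the second inequality in (2). We do not know whether the logarithm is needed under the first.

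We next consider a nonconvex test. An analyst has $J$ outcomes, selects the one with the largest pooled sum of squares without using the treatment labels, and tests only that outcome. This is a form of independent filtering (Bourgon et al. 2010).

Let $n_1=n_0$, and let $Y_i(0)$ take each value in $\{-1,0,1\}^J$ equally often. Treatment changes every coordinate according to the cycle $-1\mapsto0\mapsto1\mapsto-1$, so the two potential outcomes have identical distributions. With $Y_{ij}$ the observed outcomes, let $S$ have the $2J$ coordinates
$$
D_j=N^{-1/2}\sum_i(2Z_i-1)Y_{ij},\qquad H_j=N^{-1/2}\sum_i(Y_{ij}^2-2/3).
$$
The test selects the first index $\hat\jmath$ maximizing $H_j$ and accepts if $D_{\hat\jmath}\le(2/3)^{1/2}q$, where $q=\Phi^{-1}(1-\alpha)$.

**Theorem 5.** For fixed $J$ and $N\to\infty$, this test has limiting size $\alpha$ under superpopulation sampling. Under the CRE, its dilation by $1+\eta$ has limiting size $1-\Phi\{2(1+\eta)q\}^J$. For every fixed $\eta$, this tends to one as $J\to\infty$.

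## 4. Average and Individual Treatment Effects

Let $\tau_i=Y_i(1)-Y_i(0)$ and $X_i\in\mathbb R^p$. Qu, Du and Li (2024) proposed exponential family working models for $\tau_i$ given $X_i$. With a canonical link and mean function $\mu$, their estimating functions are
$$
\psi_z(y,x;\theta)=\{(2z-1)y/r_z-\mu(x^\top\theta)\}x ,
$$
and $\theta_N$ solves $E_N[\{\tau_i-\mu(X_i^\top\theta)\}X_i]=0$. Let $Q=E_N(X_i^{\otimes2})$ be nonsingular, and let $h=\max_iX_i^\top Q^{-1}X_i/N$ be the largest diagonal entry of the hat matrix.

**Corollary 2.** Suppose that $|Y_i(z)|\le B$ and $|\mu(X_i^\top\theta_N)|\le B$ for all $i,z$, and that $\tilde V\ge Q/B$. If $h\log2p$ is below a constant depending only on $(\alpha,\eta,r,B)$, then (3) covers $\theta_N$ with probability at least $1-\alpha$, whether or not the working model is correct.

Indeed, $\psi_{zi}^\top Q^{-1}\psi_{zi}\le B^2(1+1/r)^2Nh$ at $\theta_N$, and centering at most doubles the largest norm. Hence $\delta\le4B^3(1+1/r)^2h$, and Theorem 3 applies.

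For the linear model we may instead use $\psi_z=(2z-1)yx/r_z-Q\theta$. Then $\hat V$ does not depend on $\theta$, and $\hat\Psi_N(\theta)=Q(\hat\theta_N-\theta)$ for the Z-estimator $\hat\theta_N$. Take any prespecified family $\mathcal L$ of nonzero contrasts, finite or infinite, and set $\mathcal W=\{\pm Q^{-1}\ell:\ell\in\mathcal L\}$. Under the condition of Theorem 3, the intervals
$$
\ell^\top\hat\theta_N\pm(1+\eta)\,\hat c\,(\ell^\top Q^{-1}\hat VQ^{-1}\ell/N)^{1/2}\qquad(\ell\in\mathcal L)
$$
cover simultaneously with probability at least $1-\alpha$. If $X_i$ indicates membership in $p$ disjoint subgroups, these are intervals for arbitrary contrasts of the subgroup average effects.

# Supplementary Material

Appendix A1 collects two lemmas on convex sets. Appendix A2 proves the Normal approximation for independent sums. Appendix A3 proves Theorems 1–3, and Appendix A4 proves Theorems 4 and 5.

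Throughout, $K$ is closed and convex, $\gamma$ is the standard Gaussian measure, and $\mathbb B$ is the closed Euclidean unit ball. Norms are Euclidean for vectors and spectral for matrices. If $0\in K$, then $\lambda K$ increases with $\lambda$; we use this without comment.

## A1. Convex sets, Gaussian measures and small perturbations

We use three classical results.

- A convolution of log-concave functions is log-concave (Prékopa 1973).
- For $t\ge0$, $\gamma(K+t\mathbb B)\ge\Phi\{\Phi^{-1}(\gamma(K))+t\}$ (Borell 1975).
- For convex $K_1,K_2$ with measures in $(0,1)$ and $t\in[0,1]$, Ehrhard (1983) gives
$$
\Phi^{-1}\{\gamma(tK_1+(1-t)K_2)\}\ge t\,\Phi^{-1}\{\gamma(K_1)\}+(1-t)\,\Phi^{-1}\{\gamma(K_2)\}.
$$

### A1.1. Lemmas

**Lemma A1.** (a) If $\gamma(K)\ge\Phi(q)$ with $q>0$, then $q\mathbb B\subset K$, and $\gamma(\lambda K)\ge\Phi(\lambda q)$ for all $\lambda\ge1$.

(b) If $\Sigma\le\Sigma'$ and $\operatorname{pr}(G_{\Sigma'}\in K)>1/2$, then $\operatorname{pr}(G_\Sigma\in K)\ge\operatorname{pr}(G_{\Sigma'}\in K)$.

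Part (a) goes back to Landau and Shepp (1970). Part (b) is a short consequence of Ehrhard's inequality, and we do not claim it as new.

**Lemma A2.** Let $X$ be measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that $E(W\mid\mathcal G)=0$ and $\operatorname{Cov}(W\mid\mathcal G)\le\nu I$. If $q\mathbb B\subset K$ with $q>0$, then for every $t>0$,
$$
\operatorname{pr}\{X\in(1+t)K\}\ge\operatorname{pr}(X+W\in K)-\nu/(tq)^2 .
$$

### A1.2. Proofs of the lemmas

*Proof of Lemma A1.* For (a), every half-space $\{u^\top x\le d\}$ with $\|u\|=1$ that contains $K$ has $\Phi(d)\ge\Phi(q)$. Since $K$ is the intersection of these half-spaces, $q\mathbb B\subset K$. Thus $\lambda K=K+(\lambda-1)K\supset K+(\lambda-1)q\mathbb B$, and Borell's inequality applies.

For (b), we may assume $K\ne\mathbb R^p$. First suppose that $\Sigma$ is nonsingular and $K$ has nonempty interior. By Ehrhard's inequality, $f(w)=\Phi^{-1}\{\operatorname{pr}(G_\Sigma+w\in K)\}$ is finite and concave. Hence $f(w)\le f(0)+u^\top w$ for some $u$. With $W\sim\mathcal N(0,\Sigma'-\Sigma)$,
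$$
\operatorname{pr}(G_{\Sigma'}\in K)=E\Phi\{f(W)\}\le E\Phi\{f(0)+u^\top W\}=\Phi\Big(\frac{f(0)}{\{1+\operatorname{Var}(u^\top W)\}^{1/2}}\Big).
$$
The left side exceeds $1/2$, so $f(0)>0$. The right side is then at most $\Phi\{f(0)\}=\operatorname{pr}(G_\Sigma\in K)$.

In general, apply this case to $\Sigma+\nu I$, $\Sigma'+\nu I$ and $K+t\mathbb B$. Letting $\nu\downarrow0$, the portmanteau theorem gives $\operatorname{pr}(G_\Sigma\in K+t\mathbb B)\ge\operatorname{pr}(G_{\Sigma'}\in K)$. Now let $t\downarrow0$. ∎

*Proof of Lemma A2.* Condition on $\mathcal G$ and suppose that $X\notin(1+t)K$. There are a unit vector $u$ and a number $d\ge q$ with $K\subset\{u^\top x\le d\}$ and $u^\top X>(1+t)d$. Then $X+W\in K$ requires $u^\top W<-tq$. By Chebyshev's inequality, this has conditional probability at most $\nu/(tq)^2$. ∎

## A2. Normal approximation up to dilation for independent sums

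In this section $\Xi=\sum_{i=1}^n\xi_i$, where the $\xi_i\in\mathbb R^p$ are independent with mean zero, $\operatorname{Cov}(\Xi)=I$, and $\|\xi_i\|^2\le\delta_0$ almost surely. Put $\Lambda=\delta_0\log2p$. We call $\Xi$ a *sign sum* if $\xi_i=\epsilon_iv_i$ with nonrandom $v_i$ and independent fair signs $\epsilon_i$. The vector $G$ is independent of $\Xi$.

### A2.1. Statements

**Theorem A1.** Let $\alpha\in(0,1/2)$ and $\varepsilon>0$. There is $C=C(\alpha,\varepsilon)$ such that, if $\eta=C\Lambda^{1/2}\le1$, then:

(a) $\gamma(K)\ge1-\alpha$ implies $\operatorname{pr}\{\Xi\in(1+\eta)K\}\ge1-\alpha-\varepsilon$;

(b) $\operatorname{pr}(\Xi\in K)\ge1-\alpha$ implies $\gamma\{(1+\eta)K\}\ge1-\alpha-\varepsilon$.

For sign sums, (a) holds with $\Lambda=\delta_0$.

The main step is the following lemma.

**Lemma A3.** Let $s\ge48^2\Lambda$. There is $k$ with $0\le k\le\min(48\Lambda^{1/2},1/2)$ such that, for every $K$,
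$$
\operatorname{pr}(\Xi+s^{1/2}G\in K)\ge\operatorname{pr}\{(1+s+k)^{1/2}G\in K\}-288(\Lambda/s)^{1/2}, \tag{A1}
$$
$$
\operatorname{pr}(\Xi+s^{1/2}G\in K)\le\operatorname{pr}\{(1+s-k)^{1/2}G\in K\}+288(\Lambda/s)^{1/2}. \tag{A2}
$$
For sign sums, (A1) holds with $\Lambda=\delta_0$.

### A2.2. Proofs

*Proof of Lemma A3.* If $K$ has empty interior, all the probabilities are zero. Assume otherwise. Write $P_cf(x)=Ef(x+c^{1/2}G)$ and $F_c=P_c1_K$, and let $\partial_v$ denote differentiation along $v$.

**First, we decompose the Hessian.** By Prékopa's theorem, $F_c=e^{-U}$ with $U\ge0$ smooth and convex. The function $e^{\|x\|^2/(2c)}F_c(x)$ is a Laplace transform, hence log-convex. Therefore
$$
0\le\nabla^2U\le I/c,\qquad \|\nabla U\|^2\le2U/c. \tag{A3}
$$
The second bound follows from the first, since $0\le U(x-c\nabla U(x))\le U(x)-c\|\nabla U(x)\|^2/2$.

We have $\partial_v^2F_c=A_v-B_v$, where
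$$
A_v=e^{-U}(\partial_vU)^2,\qquad B_v=e^{-U}\partial_v^2U .
$$
Because $2Ue^{-U}\le1$, (A3) gives, at every fixed point $x$,
$$
0\le A_v\le\|v\|^2/c,\qquad 0\le B_v\le\|v\|^2/c,\qquad \sum_iEA_{\xi_i}=e^{-U}\|\nabla U\|^2\le1/c . \tag{A4}
$$
Also, $\partial_v^2F_{2c}=P_cA_v-P_cB_v$.

**Second, we define the interpolation.** For $t\in[0,1]$, let
$$
\kappa(t)=24\Big(\frac{\Lambda}{s+t}\Big)^{1/2}\le\frac12,\qquad b(t)=s+t\pm\int_0^t\kappa,\qquad a(t)=(1-t)^{1/2}.
$$
We use the plus sign for (A1) and the minus sign for (A2). Set $c=b/2$, so that $c\ge(s+t)/4$. Set $k=\int_0^1\kappa$, which obeys the stated bounds.

Let $g(t)=EF_b(a\Xi)$. Then $g(0)$ and $g(1)$ are the two probabilities to be compared. Let $\xi_i'$ be independent copies of the $\xi_i$, and define
$$
\mathcal A=\sum_iE\,P_cA_{\xi_i'}(a\Xi),\qquad \mathcal B=\sum_iE\,P_cB_{\xi_i'}(a\Xi).
$$
By (A4), $0\le\mathcal A\le1/c$ and $\mathcal B\ge0$. Since $\sum_i\operatorname{Cov}(\xi_i)=I$, we have $E\Delta F_b(a\Xi)=\mathcal A-\mathcal B$, where $\Delta$ is the Laplacian. The heat equation gives, for $t<1$,
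$$
2g'=\pm\kappa(\mathcal A-\mathcal B)+\mathcal R,\qquad \mathcal R=E\Delta F_b(a\Xi)-a^{-1}E\{\Xi^\top\nabla F_b(a\Xi)\}. \tag{A5}
$$
We will show that
$$
|\mathcal R|\le\kappa(\mathcal A+\mathcal B+1/c). \tag{A6}
$$
For sign sums with $\Lambda=\delta_0$, we will show the same bound for $\mathcal R$ without the absolute value.

**Third, we prove (A6) in general.** Let $\rho=2(\delta_0/c)^{1/2}$ and $R=2(\log2p)^{1/2}>1$. Then $3\rho R\le\kappa\le1/2$. We claim that, for bounded $f\ge0$ and $\|y\|\le2\delta_0^{1/2}$,
$$
|P_cf(x+y)-P_cf(x)|\le3\rho R\,P_cf(x)+(\rho/p)\sup f . \tag{A7}
$$

To see this, write $P_cf(x+y)=E\{f(x+c^{1/2}G)L\}$. Here $L=\exp(\rho'\zeta-\rho'^2/2)$, $\rho'=\|y\|/c^{1/2}\le\rho$, and $\zeta$ is the component of $G$ along $y$. On $\{|\zeta|\le R\}$ we have $|\log L|\le3\rho R/2\le1$, so $|L-1|\le3\rho R$. On the complement, the Cauchy–Schwarz inequality gives
$$
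E\{|L-1|1(|\zeta|>R)\}\le(e^{\rho^2}-1)^{1/2}e^{-R^2/4}\le\rho/p .
$$
This proves (A7).

Let $\Xi_i=\Xi-\xi_i$, and let $\omega$ be an independent uniform variable on $[0,1]$. Since $E\{\xi_i^\top\nabla F_b(a\Xi_i)\}=0$,
$$
a^{-1}E\{\xi_i^\top\nabla F_b(a\Xi)\}=E\,\partial^2_{\xi_i}F_b(a\Xi_i+a\omega\xi_i)=E\,\partial^2_{\xi_i'}F_b(a\Xi+y_i),
$$
where $y_i=a(\omega\xi_i'-\xi_i)$ has norm at most $2\delta_0^{1/2}$. Apply (A7) to $A_{\xi_i'}$ and $B_{\xi_i'}$, and sum over $i$. Using (A4) and $\sum_iE\|\xi_i\|^2=p$, we obtain
$$
|\mathcal R|\le3\rho R(\mathcal A+\mathcal B)+2\rho/c ,
$$
which implies (A6).

**Fourth, we treat sign sums with $\Lambda=\delta_0$.** Now let $\rho=(\delta_0/c)^{1/2}$, so that $\rho\le\kappa/12$. Fix $i$, condition on $\Xi_i$, and write $v=v_i$. For a function $f$, let $\operatorname{avg}(f)$ be the average of $P_cf(a\Xi_i+uv)$ over $u\in[-a,a]$. Let $\operatorname{end}(f)$ be its average over $u=\pm a$. Averaging over the sign $\epsilon_i$ shows that index $i$ contributes to $\mathcal R$ the expectation of
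$$
\{\operatorname{end}(A_v)-\operatorname{avg}(A_v)\}+\{\operatorname{avg}(B_v)-\operatorname{end}(B_v)\}. \tag{A8}
$$

For $f\ge0$, the function $u\mapsto e^{u^2\|v\|^2/(2c)}P_cf(a\Xi_i+uv)$ is a positive mixture of exponentials, hence convex. Consequently,
$$
\operatorname{avg}(f)\le e^{\rho^2/2}\operatorname{end}(f)\le(1+\rho)\operatorname{end}(f). \tag{A9}
$$
The second term of (A8) is thus at most $\rho\operatorname{end}(B_v)$.

For the first term, let $A_v^*=(2U)^{1/2}A_v$. By (A3), $|\partial_vU|\le\rho(2U)^{1/2}$ and $\partial_v^2U\le\rho^2$. Therefore
$$
|\partial_vA_v|\le e^{-U}|\partial_vU|^3+2e^{-U}|\partial_vU|\,\partial_v^2U\le\rho A_v^*+2\rho(A_vB_v)^{1/2}\le\rho(A_v^*+A_v+B_v).
$$
Integration by parts gives
$$
\operatorname{end}(A_v)-\operatorname{avg}(A_v)=\frac1{2a}\int_{-a}^au\,P_c\partial_vA_v(a\Xi_i+uv)\,du .
$$
By (A9), this is at most $2\rho\operatorname{end}(A_v^*+A_v+B_v)$. Moreover, $\sum_iA^*_{v_i}\le e^{-U}(2U)^{3/2}/c\le2/c$ pointwise, and $E\operatorname{end}(f)=EP_cf(a\Xi)$. Summing (A8) over $i$ yields
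$$
\mathcal R\le6\rho/c+3\rho\mathcal B\le\kappa(\mathcal A+\mathcal B+1/c).
$$

**Finally, we integrate.** When the bound on $\mathcal R$ is inserted in (A5), the terms in $\mathcal B$ cancel. With the plus sign, $2g'\le2\kappa\mathcal A+\kappa/c\le3\kappa/c$. With the minus sign, $2g'\ge-3\kappa/c$. Since $g$ is continuous on $[0,1]$ and
$$
\int_0^1\frac{3\kappa}{2c}\,dt\le144\,\Lambda^{1/2}\int_0^\infty(s+t)^{-3/2}dt=288(\Lambda/s)^{1/2},
$$
both (A1) and (A2) follow. ∎

*Proof of Theorem A1.* We may assume $\alpha+\varepsilon<1/2$. Put $q=\Phi^{-1}(1-\alpha-\varepsilon)>0$ and $s=(576/\varepsilon)^2\Lambda$, so that the error in Lemma A3 is $\varepsilon/2$. Taking $C$ large makes $\Lambda\le C^{-2}$ as small as needed. Implied constants depend only on $(\alpha,\varepsilon)$.

For (a), let $K_1=(1+s+k)^{1/2}K$, which contains $q\mathbb B$ by Lemma A1(a). By (A1), $\operatorname{pr}(\Xi+s^{1/2}G\in K_1)\ge1-\alpha-\varepsilon/2$. Lemma A2 with $t^2=2s/(\varepsilon q^2)$ gives
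$$
\operatorname{pr}\{\Xi\in(1+t)K_1\}\ge1-\alpha-\varepsilon .
$$
The total dilation is $1+O(\Lambda^{1/2})$. Only (A1) was used, so the claim for sign sums also follows.

For (b), the Berry–Esseen theorem shows that, for every unit vector $u$, the distribution function of $u^\top\Xi$ is uniformly within $O(\delta_0^{1/2})$ of $\Phi$. Every half-space containing $K$ therefore has Gaussian measure at least $1-\alpha-\varepsilon$, so $q\mathbb B\subset K$. Hence
$$
\lambda_0=\min\{\lambda\ge1:\gamma(\lambda K)\ge1-\alpha-\varepsilon\}
$$
is finite. The minimum is attained because $K$ is closed.

Let $M=\Phi^{-1}(1-\varepsilon/2)/q\ge1$. Lemma A1(a) gives $\gamma(M\lambda_0K)\ge1-\varepsilon/2$. By convexity and the union bound,
$$
\operatorname{pr}\{\Xi+s^{1/2}G\in(1+s^{1/2}M\lambda_0)K\}\ge1-\alpha-\varepsilon/2 .
$$
By (A2), $\gamma(\lambda_1K)\ge1-\alpha-\varepsilon$ for $\lambda_1=(1+s^{1/2}M\lambda_0)/(1-k)^{1/2}\ge1$. Thus $\lambda_0\le\lambda_1$. Solving this inequality gives
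$$
\lambda_0\le\{(1-k)^{1/2}-Ms^{1/2}\}^{-1}=1+O(\Lambda^{1/2}).\qquad∎
$$

## A3. Proofs of Theorems 1, 2 and 3

### A3.1. From independent assignments to complete randomization

Let $v_i=N^{-1/2}(\varphi_{1i}-\varphi_{0i})$. Then $\sum_iv_i=0$ and $S=\sum_iZ_iv_i$. For independent Bernoulli($r_1$) variables $Z_i^\circ$, let
$$
S^\circ=\sum_iZ_i^\circ v_i=\sum_i(Z_i^\circ-r_1)v_i .
$$
This is a sum of independent mean-zero vectors with covariance $V$. It is a sign sum when $n_1=n_0$.

**Lemma A4.** Suppose that $V\le I$ and $q\mathbb B\subset K$ with $q>0$, and let $\varepsilon>0$. There is $C=C(\varepsilon,q,r)$ such that, if $\eta=CN^{-1/4}\le1$, then
$$
\operatorname{pr}\{S\in(1+\eta)K\}\ge\operatorname{pr}(S^\circ\in K)-\varepsilon .
$$
The same holds with $S$ and $S^\circ$ interchanged.

*Proof.* We use the coupling of Hájek (1960). Order the units at random. Let $Z$ treat the first $n_1$ units and $Z^\circ$ the first $n^\circ$, where $n^\circ\sim\mathrm{Bin}(N,r_1)$ is independent of the ordering. The event $d=|n^\circ-n_1|\le(N/\varepsilon)^{1/2}$ has probability at least $1-\varepsilon/4$. Condition on a value of $n^\circ$ in this event.

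Given either assignment, the other is obtained by switching a simple random sample of $d$ units from one arm. That arm has a size $n'\ge rN$ determined by $n^\circ$. Let $X$ be the statistic for the given assignment and $X'$ the statistic for the other. The $v_i$ sum to $X$ over the treated units and to $-X$ over the controls. Hence
$$
X'=(1-d/n')X+W,
$$
where $W$ has conditional mean zero. By the covariance formula for simple random sampling, its conditional covariance is at most
$$
\frac d{n'}\sum_iv_i^{\otimes2}\le\frac{d}{n'r_1r_0}I=O(N^{-1/2})I .
$$
Apply Lemma A2 to $(1-d/n')X$, with $t=O(N^{-1/4})$ chosen so that the error is at most $\varepsilon/2$. For $C$ large, $(1+t)/(1-d/n')\le1+\eta$. Averaging over $n^\circ$ proves both claims. ∎

### A3.2. Proof of Theorem 1

After a linear transformation, $V=I$, and the summands of $S^\circ$ have squared norm at most $\delta_V$. We may assume $\alpha+\varepsilon<1/2$. Put $q=\Phi^{-1}(1-\alpha-\varepsilon)$.

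For (a), $q\mathbb B\subset K$ by Lemma A1(a). Apply Theorem A1(a) to $S^\circ$ and then Lemma A4, each with error $\varepsilon/2$. If $n_1=n_0$, use the version for sign sums.

For (b), the Berry–Esseen bound for simple random sampling (Höglund 1978) gives, for unit vectors $u$,
$$
\sup_x|\operatorname{pr}(u^\top S\le x)-\Phi(x)|\le C(r)\sum_i|u^\top v_i|^3=O(\delta_V^{1/2}).
$$
The half-space argument again gives $q\mathbb B\subset K$. Apply Lemma A4 to pass from $S$ to $S^\circ$, and then Theorem A1(b), each with error $\varepsilon/2$. In both parts, the product of the two dilations has the stated order. ∎

### A3.3. Proof of Theorem 2

After a linear transformation, $\tilde V=I$. Then $V\le I$ by (1), and $\|v_i\|^2\le4\delta$. Let $\lambda=(1+\eta)^{1/6}$ and $q=\Phi^{-1}(1-\alpha)$. Choose $\varepsilon>0$ and then $\nu>0$ so small that
$$
\Phi\{\lambda\Phi^{-1}(1-\alpha-\varepsilon)\}\ge1-\alpha+3\varepsilon,\qquad 1+\nu\le\lambda^2,\qquad \nu\le\varepsilon(\lambda-1)^2q^2 .
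$$
Take $c_*$ small enough that each use below of Theorem A1 or Lemma A4 costs a dilation of at most $\lambda$. This is possible for Lemma A4 because $N\ge1/\delta$.

First, $\Psi_N(\theta_N)=0$ implies that $S^*$ is a sum of $N$ independent mean-zero vectors of the form $N^{-1/2}\varphi_{zi}$, with total covariance $I$. Under the first inequality in (2), Theorem A1(b) gives $\gamma(\lambda K)\ge1-\alpha-\varepsilon$. Under the second, this is immediate. By Lemma A1(a),
$$
\gamma(\lambda^2K)\ge1-\alpha+3\varepsilon,\qquad q\mathbb B\subset\lambda^2K .
$$

Second, let $W$ be a sum of independent fair signs times small multiples of the coordinate vectors, independent of $S^\circ$. Choose enough terms that $\operatorname{Cov}(W)=\nu I$ and each term has squared norm at most $\delta$. The vector $S^\circ+W$ has covariance $V_\nu=V+\nu I\le\lambda^2I$. By Lemma A1(b),
$$
\operatorname{pr}(G_{V_\nu}\in\lambda^3K)\ge\gamma(\lambda^2K)\ge1-\alpha+3\varepsilon .
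$$

Third, the summands of $V_\nu^{-1/2}(S^\circ+W)$ have squared norm at most $4\delta/\nu$. Theorem A1(a) gives $\operatorname{pr}(S^\circ+W\in\lambda^4K)\ge1-\alpha+2\varepsilon$.

Finally, Lemma A2 gives $\operatorname{pr}(S^\circ\in\lambda^5K)\ge1-\alpha+\varepsilon$, and Lemma A4 gives $\operatorname{pr}(S\in\lambda^6K)\ge1-\alpha$.

If $n_1=n_0$, then $S^\circ+W$ is a sign sum. If the second inequality in (2) also holds, Theorem A1(b) is not used, and no logarithm is needed. ∎

### A3.4. Proof of Theorem 3

We work at $\theta_N$ and again take $\tilde V=I$. Let $\lambda=(1+\eta)^{1/5}$, and define $\varepsilon>0$ by $\Phi\{\lambda\Phi^{-1}(1-\alpha)\}=1-\alpha+\varepsilon$.

First, we bound $\hat V-I$. Put $u_{zi}=N^{-1/2}\varphi_{zi}$, with sample mean $\bar u_z$ in arm $z$. Then
$$
\hat V=\sum_z\Big(\sum_{i:Z_i=z}u_{zi}^{\otimes2}-n_z\bar u_z^{\otimes2}\Big),\qquad E(n_z\|\bar u_z\|^2)\le\delta ,
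$$
and the two inner sums have expectations adding to $I$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4; see Gross and Nesme 2010 for matrices). For independent mean-zero symmetric $p\times p$ matrices $M_j$ with $\|M_j\|\le L$ and $\|\sum_jEM_j^2\|\le v$, Tropp (2015, Theorem 6.1.1) gives
$$
E\Big\|\sum_jM_j\Big\|\le(2v\log2p)^{1/2}+(L/3)\log2p .
$$
In each arm we can take $L=v=\delta$. Thus $E\|\hat V-I\|=O\{(\delta\log2p)^{1/2}\}$. For $c_*$ small, the event $\mathcal E=\{\lambda^{-2}I\le\hat V\le\lambda^2I\}$ has probability at least $1-\varepsilon$.

Second, let $\hat K=\{x:T(x)\le\hat c\}$. We find a nonrandom closed convex set $K_0$ with
$$
\gamma(K_0)\ge1-\alpha,\qquad K_0\subset\lambda^3\hat K\quad\text{on }\mathcal E. \tag{A10}
$$
Given the data, $\hat K$ is closed and convex and has $\mathcal N(0,\hat V)$ probability at least $1-\alpha$. On $\mathcal E$, Lemma A1(b) therefore gives $\gamma(\lambda\hat K)\ge1-\alpha$.

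For a statistic of the first type, let $c_0$ be the $1-\alpha$ quantile of $T(G/\lambda)$. Then $\hat c\ge c_0$ on $\mathcal E$, so $K_0=\lambda\{T\le c_0\}$ satisfies (A10).

For the second type, let $T_0(x)=\sup_{w\in\mathcal W}w^\top x/\|w\|$, and let $c_0$ be the $1-\alpha$ quantile of $T_0(G)$. On $\mathcal E$ we have $\hat c>0$, since $\alpha<1/2$, and
$$
\{T_0\le\hat c/\lambda\}\subset\hat K\subset\{T_0\le\lambda\hat c\}.
$$
The second inclusion gives $c_0\le\lambda^2\hat c$. The first then shows that $K_0=\{T_0\le c_0\}$ satisfies (A10).

Finally, $\gamma(\lambda K_0)\ge1-\alpha+\varepsilon$ by Lemma A1(a). Theorem 2, with level $\alpha-\varepsilon$ and dilation $\lambda$, gives $\operatorname{pr}(S\in\lambda^2K_0)\ge1-\alpha+\varepsilon$. Together with (A10), this yields $\operatorname{pr}(S\in\lambda^5\hat K)\ge1-\alpha$. ∎

## A4. Proofs of Theorems 4 and 5

### A4.1. Proof of Theorem 4

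Let $\sigma^2=r_1r_0m/N$. Direct calculation gives
$$
V=\tilde V=\sigma^2\{I-(2p)^{-1}\mathbf 1\mathbf 1^\top\},
$$
whose eigenvalues lie in $[\sigma^2/2,\sigma^2]$. Both leverages are therefore of order $1/m$. The coordinate $S_j/\sigma$ is the number of treated units in block $j$, centered by $mr_1$ and divided by $(mr_1r_0)^{1/2}$.

We make two reductions. By Lemma A1(b), $\operatorname{pr}(\sigma G\in K_N)\to1$ implies $\operatorname{pr}(G_V\in K_N)\to1$. Next, the assignments of the $N/2$ block units have a density, relative to independent Bernoulli($r_1$) assignments, of at most
$$
\frac{\max_l\operatorname{pr}\{\mathrm{Bin}(N/2,r_1)=l\}}{\operatorname{pr}\{\mathrm{Bin}(N,r_1)=n_1\}}=O(1),
$$
by Stirling's formula. To show that an event for $S$ has vanishing probability, we may thus treat the $S_j/\sigma$ as independent copies of a standardized $\mathrm{Bin}(m,r_1)$ variable $\zeta$.

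For (a), any two coordinates of $S^*/\sigma$ converge in distribution to independent copies of
$$
\zeta^*=(r_0M_1-r_1M_0)/(mr_1r_0)^{1/2},
$$
where $M_z\sim\mathrm{Poisson}(r_zm)$ are independent. Both $\zeta$ and $\zeta^*$ have mean zero and variance one. Hence the continuous function $E(\zeta-t)_+-E(\zeta^*-t)_+$ integrates to zero over $t\in\mathbb R$. It is negative for large $t$, so it is positive at some $t$. For this $t$, choose $\eta>0$ and $L$ with
$$
E(\zeta^*-t)_+<L<E\{\zeta/(1+\eta)-t\}_+ ,
$$
and set $K_N=\{x:p^{-1}\sum_j(x_j/\sigma-t)_+\le L\}$.

The coordinates of $S^*/\sigma$ are exchangeable and have bounded fourth moments, so Chebyshev's inequality gives $\operatorname{pr}(S^*\in K_N)\to1$. The law of large numbers gives $\operatorname{pr}\{S\in(1+\eta)K_N\}\to0$. For the Normal version, take $\zeta^*$ to be standard Normal.

For (b), the assumptions mean that $m\to\infty$ and $p/m\to\infty$. With $\beta=(r_0-r_1)/(r_1r_0)^{1/2}>0$,
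$$
Ee^\zeta=\exp\{1/2+\beta/(6m^{1/2})+O(1/m)\}\ge e^{1/2}+\beta/(6m^{1/2})
$$
for large $m$, and $Ee^{2\zeta}=O(1)$. Take
$$
K_N=\Big\{x:p^{-1}\sum_je^{x_j/\sigma}\le e^{1/2}+\beta/(12m^{1/2})\Big\}.
$$
By Chebyshev's inequality, both $\operatorname{pr}(\sigma G\notin K_N)$ and $\operatorname{pr}(S\in K_N)$ are $O(m/p)$.

For (c), take $K_N=\{x:\max_jx_j\le\sigma(2\log p)^{1/2}\}$. The union bound gives $\operatorname{pr}(\sigma G\in K_N)\to1$.

Put $w=(m^{-1}\log p)^{1/2}\le C_0^{-1/2}$ and $\eta=b_0w$. Let $l$ be the smallest integer whose standardized binomial value exceeds $(1+\eta)(2\log p)^{1/2}$. Then
$$
d=l/m-r_1=(1+\eta)(2r_1r_0)^{1/2}w+O(1/m).
$$
Since $r_1<1/2$, Taylor expansion of the Bernoulli Kullback–Leibler divergence gives
$$
\mathrm{KL}(r_1+d\,\|\,r_1)\le\frac{d^2(1-b_1d)}{2r_1r_0}
$$
for some $b_1>0$ and all small $d>0$. Let $b_2=b_1(2r_1r_0)^{1/2}$ and $b_0=b_2/6$, and take $C_0$ large. Then
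$$
m\,\mathrm{KL}(l/m\,\|\,r_1)\le(1+\eta)^2(1-b_2w)\log p+O(1)\le(1-b_2w/2)\log p+O(1).
$$
The standard lower bound $\pi=\operatorname{pr}\{\mathrm{Bin}(m,r_1)=l\}\ge(m+1)^{-1}e^{-m\,\mathrm{KL}(l/m\|r_1)}$ yields
$$
\log(p\pi)\ge(b_2/2)\,w\log p-\log(m+1)-O(1)\to\infty ,
$$
because $w\log p\ge(\log p)^{1/2}$ and $m\le(\log p)^2$. Therefore $\operatorname{pr}\{S\in(1+\eta)K_N\}=O\{(1-\pi)^p\}\to0$. ∎

### A4.2. Proof of Theorem 5

Under superpopulation sampling, the coordinates of each observed outcome are independent and uniform on $\{-1,0,1\}$. The $2J$ statistics thus converge to independent Normal variables, and each $D_j$ has variance $2/3$. The selected statistic has the same limit, so the size tends to $\alpha$.

Under the CRE, the quantity $(2Z_i-1)Y_{ij}-Y_{ij}^2$ does not depend on $Z_i$. It equals $0$ when $Y_{ij}(0)\in\{-1,0\}$ and $-2$ when $Y_{ij}(0)=1$. Summing over units gives $D_j=H_j$ for every assignment. Hence $D_{\hat\jmath}=\max_jD_j$.

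Over the population, the sums $Y_{ij}(1)+Y_{ij}(0)$ are uniform on $\{-1,0,1\}$ and independent across $j$. By the finite population central limit theorem (Li and Ding 2017, Theorem 5), $(D_1,\dots,D_J)$ converges in distribution to $\mathcal N(0,I/6)$. The dilated test accepts when $\max_jD_j\le(1+\eta)(2/3)^{1/2}q$, and this probability tends to $\Phi\{2(1+\eta)q\}^J$. ∎
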